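# Approximating the Permutation Flowshop with Metric Setup Times Within $m^{3/5+\varepsilon}\,\mathrm{polylog}\,n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider makespan minimization in a permutation flowshop with $n$ jobs, $m$ machines, and sequence-dependent setup times that satisfy the triangle inequality but need not be symmetric. A family of valid mixed-integer inequalities is introduced that couples the linear ordering model of the problem with the asymmetric traveling salesman model. For every fixed $\varepsilon>0$, the resulting lower bound is within a factor $O(m^{3/5+\varepsilon})\,\mathrm{polylog}\,n$ of the optimum, and a randomized polynomial-time algorithm finds a sequence within such a factor. To our knowledge, the best earlier guarantee in terms of $m$ was $O(m)$. For symmetric setup times the factor becomes $O(m^{1/2+\varepsilon})$. Neither exponent can be lowered for this relaxation.

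**Keywords:** flowshop scheduling, setup times, valid inequalities, integrality gap, approximation algorithms

## 1 Introduction

In the sequence-dependent setup time flowshop (SDST flowshop), $n$ jobs pass through $m$ machines in series, and all machines process the jobs in one common order. Between two jobs, each machine needs a setup whose length depends on both jobs and on the machine. The order is to be chosen so that the makespan is minimum. One machine already gives an asymmetric traveling salesman problem (ATSP), so no useful guarantee can be expected without a triangle inequality. We assume one throughout.

Ríos-Mercado and Bard [19] studied two formulations of the problem. One has a variable for each immediate succession of jobs, and the other has a variable for the relative order of each pair. They identified weak linear programming bounds as the main obstacle to solving either model, and proved that all facets of the two underlying 0–1 polytopes lift to the flowshop polyhedra. This leaves open how strong a tractable relaxation can be made. As Section 2.3 shows, the lifted facets alone leave a gap of order $n$, and machine workloads leave a gap of order $m$.

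Our purpose is to give a relaxation whose gap is provably sublinear in $m$, up to logarithmic factors in $n$, and to find the exponent of that gap. Let $\mathrm{OPT}$ be the optimal makespan and $\mathrm{LB}$ the value of the relaxation defined in Section 2.2. Under the triangle inequality, and for every fixed $\varepsilon>0$, we prove the following.

* $\mathrm{OPT}\le O(m^{3/5+\varepsilon}(\log 2n)^{c})\,\mathrm{LB}$, where $c$ depends only on $\varepsilon$. An approximation ratio of the same order is attained in expected polynomial time (Theorem 2).
* If the setup times are symmetric, both factors are $O(m^{1/2+\varepsilon})$, regardless of $n$ (Theorem 3). This nearly equals the $O(\sqrt m)$ ratio of Nagarajan and Sviridenko [17] for flowshops with no setups at all.
* There are instances with $n\le m$ on which the gap is $\Omega(m^{3/5})$, and symmetric ones on which it is $\Omega(m^{1/2})$ (Theorem 4).

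The last item concerns the relaxation and is not a hardness result.

The proof has two parts. First, a *closed* tour with small workloads can be resequenced to have a small makespan. A uniformly random order would incur too many setups, so we traverse the tour in many passes, each visiting a random Cantor-like subset of it. This is the source of the exponent $3/5$. Second, an asymmetric instance may have no cheap closed tour. In that case the new inequalities let us cut the job set into consecutive stages, each of which is either cheap to close or too light to need resequencing.

Section 2 states the model and the inequalities. Section 3 reviews earlier work, and Section 4 lists the known tools we use. Resequencing is treated in Section 5, the upper bounds in Section 6, and the lower bounds in Section 7.

## 2 Mathematical Formulation

Let $I=\{1,\dots,m\}$ be the machines, $J=\{1,\dots,n\}$ the jobs, and $J_0=J\cup\{0\}$, where $0$ stands for the initial state. Job $k$ takes time $p_{ik}$ on machine $i$. If it directly follows $j\in J_0$, the machine first needs a setup of length $s_{ijk}$, which may be done before the job arrives. All data are nonnegative integers. The completion times of a sequence satisfy

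$$c_{ik}=\max\{c_{i-1,k},\;c_{ij}+s_{ijk}\}+p_{ik},$$

where $j$ is the predecessor of $k$ and $c_{0k}=c_{i0}=0$. The makespan is $\max_k c_{mk}$.

**Triangle inequality:** Put $t_{ijk}=s_{ijk}+p_{ik}$. We assume

$$t_{ijl}\le t_{ijk}+t_{ikl}\qquad\text{for } i\in I \text{ and distinct } j\in J_0,\ k,l\in J. \tag{1}$$

This is the condition of Stafford and Tseng [24], applied also to the initial setups. It holds whenever the setup times themselves obey the triangle inequality. It implies

$$c_{ik}\ge c_{ij}+t_{ijk}\qquad\text{whenever } j\in J_0 \text{ comes anywhere before } k. \tag{2}$$

The setups are *symmetric* if $s_{ijk}=s_{ikj}$ for all $i\in I$ and $j,k\in J$.

### 2.1 Notation

A *window* is an interval $W$ of machines, and $p_k(W)=\sum_{i\in W}p_{ik}$. Windows $W_1,W_2,\dots$ form a *chain* if $\max W_a\le\min W_{a+1}$ for all $a$.

We use an artificial node $o$ with $t_{iok}=p_{ik}$ and $t_{iko}=0$. Let $\sigma=(\sigma_1,\dots,\sigma_q)$ be a sequence of some of the jobs, and put $\sigma_0=o$. Its *load* on machine $i$ is

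$$L_i(\sigma)=\sum_{a=1}^q t_{i\sigma_{a-1}\sigma_a}.$$

Its *cyclic load* $\Lambda_i(\sigma)$ is the same sum with $\sigma_0=\sigma_q$. For $q=1$ we set $\Lambda_i=L_i$. The makespan of $\sigma$ on a window $W$, without initial setup, is

$$M(\sigma,W)=\max_{i_1\le\dots\le i_{q+1}\text{ in }W}\ \sum_{a=1}^q\Big(t_{i_a\sigma_{a-1}\sigma_a}+\sum_{i_a<i\le i_{a+1}}p_{i\sigma_a}\Big). \tag{3}$$

In particular, $M(\sigma,W)\le\sum_{i\in W}L_i(\sigma)$.

Suppose a sequence of all jobs is the concatenation of pieces $\sigma^1,\sigma^2,\dots$. Let $k_a$ be the first job of $\sigma^a$ and $j_a$ its predecessor, with $j_1=0$. The makespan is the length of a longest monotone path in the grid of operations. Cutting this path between the pieces shows that the makespan is at most

$$\max_{\text{chains }(W_a)}\ \sum_a\big(s_{\min W_a,\,j_a,\,k_a}+M(\sigma^a,W_a)\big). \tag{4}$$

Constants in $O(\cdot)$ may depend on $\varepsilon$ and on a fixed integer $h$ chosen from it.

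### 2.2 Stage Inequalities

As in the model of Srikar and Ghosh [23], let $x_{jk}=1$ mean that $j$ comes somewhere before $k$. Let $C$ be the makespan variable.

A *staging* is an ordered partition $\mathcal S=(S_1,\dots,S_q)$ of $J$ into nonempty *stages*. Let $v_a$ be the lowest-numbered job in $S_a$. For each power of two, take its largest multiple less than $a$ and its smallest multiple greater than $a$. Let $\mathcal T(a)$ consist of those of these numbers that lie in $\{1,\dots,q\}$. Then

$$|\mathcal T(a)|\le\varphi:=2(1+\lceil\log_2n\rceil).$$

For $j\in S_a$ define

$$f_j=\sum_{b\in\mathcal T(a),\,b<a}x_{jv_b}+\sum_{b\in\mathcal T(a),\,b>a}x_{v_bj}.$$

Thus $f_j$ counts the tested jobs $v_b$ that lie on the wrong side of $j$.

For each stage we introduce variables $z^a_e\in[0,1]$ on the arcs of the complete digraph on $S_a\cup\{o\}$. We also introduce times $y_{ia}$ for $i\in I$ and $-1\le a\le q+1$. Write

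$$\ell_{ia}=\sum_e t_{ie}z^a_e,\qquad \Delta_a(W)=y_{\max W,\,a+1}-y_{\min W,\,a-2}.$$

Let $\delta^-(U)$ and $\delta^+(U)$ denote the arcs entering and leaving $U$, and let $z^a(U',U)$ be the total value on arcs from $U'$ to $U$. The constraints, for all $a$, $i$ and $W$, are

$$z^a\text{ is a circulation with } z^a(\delta^+(o))\le1 \tag{5.1}$$

$$z^a(\delta^-(U))\ge1-f_k\qquad k\in U\subseteq S_a \tag{5.2}$$

$$z^a(S_a\setminus U,\,U)\ge x_{jk}-f_j-f_k\qquad k\in U\subseteq S_a,\ j\in S_a\setminus U \tag{5.3}$$

$$\ell_{ia}\le\Delta_a(\{i\}) \tag{5.4}$$

$$(1-f_k)\,p_k(W)\le\Delta_a(W)\qquad k\in S_a \tag{5.5}$$

$$(x_{jk}-f_j-f_k)\,s_{ijk}\le\Delta_a(\{i\})\qquad j\in S_a,\ k\in S_{a+1} \tag{5.6}$$

$$0\le y_{ia}\le C,\quad y\text{ nondecreasing in both indices.} \tag{5.7}$$

Let $Q(\mathcal S)$ be the projection of this system onto $(x,C)$. We call the inequalities describing it *stage inequalities*. The relaxation $\mathcal P$ consists of the points that lie in $Q(\mathcal S)$ for every staging and satisfy the *basic constraints*

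$$x\ge0,\qquad x_{jk}+x_{kj}=1,\qquad C\ge t_{i0k}.$$

Its value is $\mathrm{LB}=\min\{C:(x,C)\in\mathcal P\}$.

**Proposition 1** *If $x$ represents a sequence with makespan at most $C$, then $(x,C)\in\mathcal P$. Hence $\mathrm{LB}\le\mathrm{OPT}$.*

**Proof:** The constraint $C\ge t_{i0k}$ follows from (2). Fix a staging, and call $j$ *regular* if $f_j=0$. Every other job has $f_j\ge1$.

Let $a+2\le a'$, and let $b$ be an integer strictly between $a$ and $a'$ that is divisible by the highest power of two. It is the only multiple of that power in this range, so $b\in\mathcal T(a)\cap\mathcal T(a')$. The regular jobs of $S_a$ therefore precede $v_b$, which precedes the regular jobs of $S_{a'}$.

Let $z^a$ be the tour that leaves $o$, visits the regular jobs of $S_a$ in their scheduled order, and returns. If there are none, let $z^a=0$. Constraints (5.1)–(5.3) hold, since their right-hand sides in (5.2) and (5.3) are nonpositive when an irregular job is involved.

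Let $y_{ia}$ be the largest $c_{ij}$ over regular jobs in stages up to $a$, or $0$ if there are none. This gives (5.7). On machine $i$, a regular job of $S_a$ starts no earlier than $y_{i,a-2}$, and a regular job of $S_a\cup S_{a+1}$ ends no later than $y_{i,a+1}$. Together with (2), this yields (5.4)–(5.6). ■

Two consequences of the system will be used repeatedly. First, $\Delta_a(W)$ is nonnegative and grows with $W$. If some of the stages are given windows $W_a$ that form a chain, then

$$\sum_a\Delta_a(W_a)\le3C, \tag{6}$$

because by (5.7) the terms in each residue class of $a$ modulo 3 telescope to at most $C$. Second, if the capacities $z^a$ admit a flow of value $v>0$ from $j$ to $k$ inside $S_a$, then path decomposition and (1) give

$$t_{ijk}\le\ell_{ia}/v. \tag{7}$$

### 2.3 Model Comparison

Take one machine, $n\ge2$ unit jobs and no setups, so that $\mathrm{OPT}=n$. In Model A of [19], set all arc variables and starting times to $1/n$. In Model B, set all ordering variables and starting times to $1/2$. In each case the 0–1 part is the average of all sequences, so every lifted facet holds. The big-$M$ constraints, whose constant is $n$, and the mixed-integer cuts of [19] hold as well. Both relaxations thus have value at most $3/2$.

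Workload bounds repair this example but fail on another. Let $n=m$, let $p_{ii}=1$, and let the other processing times be zero. Let $s_{ijk}=m$ if $j>k$, and $s_{ijk}=0$ otherwise. The sequence $(1,\dots,n)$ has all loads and job lengths equal to 1, yet every sequence has makespan at least $m$.

## 3 Related Research

**Exact optimization:** The ordering model is due to Srikar and Ghosh [23] and was corrected in [24]. Ríos-Mercado and Bard followed their polyhedral study [19] with branch-and-cut and branch-and-bound algorithms [20, 21], which were evaluated computationally.

**Approximation:** The makespan of a sequence lies between its largest machine workload and the sum of its workloads. Applying a constant-factor algorithm for ATSP paths [6, 25] to the costs $\sum_i t_{ijk}$ therefore gives ratio $O(m)$. We know of no smaller order in $m$ for the SDST flowshop.

Without setups, Nagarajan and Sviridenko [17] obtained ratio $O(\sqrt{\min\{m,n\}})$ from a uniformly random order. Their analysis decomposes the data into permutation matrices and bounds increasing subsequences, and we use both ideas. The matching gap example is due to Potts, Shmoys and Williamson [18]. When there are no setups and machines may use different orders, Ma et al. [13] recently determined the best ratio to be $\Theta(\log m)$, assuming $\mathrm P\ne\mathrm{NP}$. Mucha and Sviridenko [15] related the no-wait flowshop to the ATSP. None of these results covers sequence-dependent setups.

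**Routing and rounding:** Manthey [14] treats the ATSP with a fixed number of objectives. Our Lemma 6 combines the sampling method of Goemans et al. [8] with a majority argument for merging paths, due to Nagarajan and Ravi [16] and Friggstad, Salavatipour and Svitkina [7]. Ordering variables are also coupled with flows in [7], for the directed latency problem. The sets $\mathcal T(a)$ adapt a device from monotonicity testing [4]. Running the ellipsoid method only until a point can be rounded follows Carr et al. [2].

## 4 Background

We use the following known results.

**Lemma 1** (Chernoff bound; see [10]) *Let $X$ be a sum of independent variables with values in $[0,\tau]$, where $\tau>0$. Then for $\lambda\ge0$,*
$$\Pr[X>2\,\mathbb EX+\tau\lambda]\le e^{-\lambda}.$$
*The same holds if $X$ is the total of independent samples, each drawn without replacement from a list of numbers in $[0,\tau]$.*

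**Lemma 2** ([8, 12]) *There is a constant $K_0$ with the following property. Let $z$ be a circulation with values in $[0,1]$ on at most $n+1$ nodes, all of whose directed cuts have value at least $0.9$. Let $K\ge K_0\log2n$ be an integer, and let $H_e\sim\mathrm{Bin}(K,z_e)$ independently. With probability at least $0.9$, the $H$-value of every directed cut is within a factor $1\pm0.01$ of its expectation.*

This is the argument of [8, Section 2.1] with different constants.

**Lemma 3** (Hoffman [11]) *Let $H\ge0$ and $\beta\ge1$. If $H(\delta^-(U))\le\beta H(\delta^+(U))$ for all $U$, there is a circulation between $H$ and $\beta H$. Moreover, a circulation problem with integer bounds has an integer solution whenever it is feasible.*

**Lemma 4** *(a)* (Edmonds; see [22, Chapter 52]) *If $z\ge0$ and $z(\delta^-(U))\ge1$ for all nonempty $U\not\ni o$, then $z$ dominates a convex combination of spanning arborescences rooted at $o$.*

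*(b)* ([3]) *A convex combination of spanning trees can be rounded to a random spanning tree with the same marginals, such that Lemma 1 holds for its cost under any edge costs in $[0,\tau]$.*

*Both steps take polynomial time.*

We also use Birkhoff's theorem that a doubly stochastic matrix is a convex combination of permutation matrices [1], the Erdős–Szekeres theorem that $q$ distinct numbers contain a monotone subsequence of length at least $\sqrt q$ [5], and the ellipsoid method for rational polyhedra given by separation oracles [9].

## 5 Resequencing a Closed Tour

Two cases are treated together. In the *directed case* put $\alpha=3/5$, and in the *symmetric case* put $\alpha=1/2$.

We begin with a model having $N\ge2$ *cells* and $N$ *indices*, both numbered $1,\dots,N$. Cells will represent short pieces of a tour, and indices will represent machines. A fixed bijection $\theta$ places index $u$ in cell $\theta(u)$. For a set $G$ of cells and an interval $W$ of indices, let

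$$w_G(W)=|\{u\in W:\theta(u)\in G\}|.$$

### 5.1 Random Splitting

Suppose $G$ is partitioned into *slots*, and each slot into $b$ nonempty *blocks* of at most $\kappa$ cells. To *split* $G$, label the blocks of each slot with $1,\dots,b$ in uniformly random order, independently for different slots. Let $G_a$ be the union of the blocks labeled $a$.

**Lemma 5** *There is a number $A=O(\log^2N)$, $A\ge1$, such that the following holds with probability at least $1-N^{-3}$. For every interval $W$ and all disjoint, possibly empty, intervals $W_1<\dots<W_b$ inside it, the numbers $w=w_G(W)$ and $w_a=w_{G_a}(W_a)$ satisfy*

$$\sum_aw_a\le A\Big(\frac wb+\sqrt{\kappa w}\Big),\qquad\sum_a\sqrt{w_a}\le A\sqrt w. \tag{8}$$

**Proof:** Put $\lambda=8\ln N$. Consider an interval $V$ of indices, an interval $Y$ of labels and an integer $1\le\tau\le N$. There are at most $N^5$ such triples. By Lemma 1, with probability at least $1-N^{-3}$ all of them satisfy

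$$\sum_{B\text{ labeled in }Y}\min\{\tau,w_B(V)\}\le\frac{2|Y|}{b}\,w_G(V)+\tau\lambda, \tag{9}$$

where the sum is over blocks. Assume this event, and fix $W,W_1,\dots,W_b$ with $w\ge1$. For an integer $1\le\tau\le w$, define

$$X_\tau=\sum_a\ \sum_{B\text{ labeled }a}\min\{\tau,w_B(W_a)\},\qquad\beta=\min\big\{b,\lceil\sqrt{w/\tau}\,\rceil\big\}.$$

Cut $W$ into at most $\beta$ intervals $V$ with $w_G(V)\le2w/\beta$. Cut the labels into at most $\beta$ intervals $Y$ of size at most $2b/\beta$. The pairs $(u,a)$ with $u\in W_a$ form a monotone staircase, which meets fewer than $2\beta$ of the boxes $V\times Y$. By (9) and the subadditivity of $\min\{\tau,\cdot\}$,

$$X_\tau\le2\beta\Big(\frac{8w}{\beta^2}+\tau\lambda\Big)\le\frac{16w}{b}+(16+4\lambda)\sqrt{\tau w}. \tag{10}$$

If $\kappa\le w$, then $\sum_aw_a=X_\kappa$. Otherwise $\sum_aw_a\le w\le\sqrt{\kappa w}$. This proves the first inequality.

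For the second, let $n_\tau$ be the number of labels with $w_a\ge\tau$. We have both $n_\tau\le b$ and $n_\tau\le X_\tau/\tau$. Using the former when $b\le\sqrt{w/\tau}$, and (10) otherwise, gives $n_\tau\le(32+4\lambda)\sqrt{w/\tau}$. Summing over the powers of two $\tau\le w$,

$$\sum_a\sqrt{w_a}\le\sum_\tau n_\tau\sqrt{2\tau}=O(\log^2N)\sqrt w. \qquad ■$$

### 5.2 Orders of Cells

Let $\pi$ be an order of the cells. For $2\le a\le N$, its $a$-th *hop* is the set of cells from $\pi_{a-1}$ to $\pi_a$, both included. In the directed case this set is read forward around the cycle $1,\dots,N,1$. In the symmetric case it is the ordinary interval between the two cells.

Index $u$ *stabs* a hop if the hop contains $\theta(u)$. Let $\mathrm{stab}(\pi,\theta)$ be the largest number of hops that can be assigned stabbing indices in such a way that the indices are nondecreasing along $\pi$. Define $\mathrm{stab}^*$ likewise with strictly increasing indices.

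**Proposition 2** *Fix $h\ge1$, and let $N=g^{5h}$ for an integer $g\ge2$. There is a random order $\pi$, which does not depend on $\theta$ and can be sampled in polynomial time, such that for every $\theta$,*
$$\mathbb E\,\mathrm{stab}(\pi,\theta)=O(N^\alpha g^{3/2}A^{5h}).$$

**Proof:** Each construction below makes at most $N$ splits, each with fresh randomness. Thus (8) holds for all of them with probability at least $1-N^{-2}$. Since $\mathrm{stab}<N$ always, it suffices to bound $\mathrm{stab}$ on that event.

*(a) Directed case.* Put $r=g^h$, so that $N=r^5$. Cut the cells into $r^2$ intervals of length $r^3$, called blocks of depth 0. For $d<h$, cut each block of depth $d$ into $g$ equal intervals, its slots. Cut each slot into $g$ equal intervals, the blocks of depth $d+1$. A block of depth $d$ has $r\,g^{2(h-d)}$ cells.

Split the set of all cells, viewed as one slot with $r^2$ blocks, into $r^2$ *groups* of depth 0. For $d<h$, split each group of depth $d$ into $g$ groups of depth $d+1$, using the slots of its blocks. A group of depth $d$ consists of $g^d$ blocks of depth $d$. The $r^3$ groups of depth $h$ are called *passes*. The order $\pi$ lists the passes lexicographically by their labels, and lists each pass in increasing order of cells.

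We first reduce to strictly increasing indices. An index stabs at most two hops within a pass. Given a nondecreasing assignment, discard the hops between passes. In each pass, also discard the hops assigned the smallest index used in that pass. Every remaining index occurs in only one pass, so

$$\mathrm{stab}\le3r^3+2\,\mathrm{stab}^*.$$

For a group $G$ of depth $d$, consider the hops whose two ends lie in the same pass of $G$ and in the same block of depth $d$. Let $F_G(W)$ be the largest number of these that can be stabbed by strictly increasing indices from $W$. We claim that, with $w=w_G(W)$,

$$F_G(W)\le(3A)^{h-d}\Big(\frac{w}{g^{h-d}}+\sqrt{grw}\Big). \tag{11}$$

For $d=h$ this holds because $F_G(W)\le w$.

Let $d<h$. Say that a hop is *owned* by the smallest block containing both its ends. Each depth-$d$ block $B$ of $G$ owns $g-1$ hops in each of the $g^{h-d}$ passes of $G$. Only indices placed in $B$ can stab these hops. By the Cauchy–Schwarz inequality, the hops owned at depth $d$ contribute at most

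$$\sum_B\min\{g^{h-d+1},w_B(W)\}\le\sum_B\sqrt{g^{h-d+1}w_B(W)}\le\sqrt{g^{d}g^{h-d+1}w}=\sqrt{grw}.$$

The remaining hops contribute at most $\sum_aF_{G_a}(W_a)$ for some $W_1<\dots<W_g$ in $W$. Apply the induction hypothesis, and then (8) with $b=g$ and $\kappa=r\,g^{2(h-d-1)}$. This bounds their contribution by

$$(3A)^{h-d-1}A\Big(\frac{w}{g^{h-d}}+\sqrt{rw}+\sqrt{grw}\Big).$$

Adding the two contributions proves (11).

Finally, apply (11) to the groups of depth 0, and (8) to the first split, where $b=r^2$, $\kappa=r^3$ and $w=r^5$. The hops within passes contribute at most

$$(3A)^h\Big(\frac{A(r^3+r^4)}{r}+A\sqrt{g\,r^6}\Big)\le(3A)^{h+1}\sqrt g\;r^3$$

to $\mathrm{stab}^*$. There are fewer than $r^3$ other hops, and $r^3=N^{3/5}$.

*(b) Symmetric case.* Cut the cells into $g$ equal intervals, put these in random order, and recurse inside each, to depth $5h$. Every step is a split with one slot. Each nonsingleton block owns $g-1$ hops, all contained in it. An index therefore stabs at most $5hg$ hops, and $\mathrm{stab}\le5hg\,\mathrm{stab}^*$.

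Let $F_B(W)$ be the strict count for the hops with both ends in block $B$, and let $w=w_B(W)$. Then

$$F_B(W)\le\min\{g,w\}+\max_{W_1<\dots<W_g}\sum_aF_{B_a}(W_a).$$

By (8) and induction, $F_B(W)\le(2A)^{d}\sqrt{gw}$ for blocks of $g^d$ cells. Hence $\mathrm{stab}\le5hg\,(2A)^{5h}\sqrt{gN}$. ■

### 5.3 Orders of Jobs

Now consider positions $1,\dots,q$. For $j\ne k$, let $\mathrm{span}(j,k)$ be $\{j+1,\dots,k\}$, read cyclically, in the directed case. In the symmetric case let it be $\{\min(j,k)+1,\dots,\max(j,k)\}$.

**Proposition 3** *Let $\nu_1,\dots,\nu_N$ be nonnegative vectors on the positions, each with sum at most 1. For fixed $\varepsilon>0$, one can find in expected polynomial time an order $\sigma$ of the positions with*

$$\max_{u_2\le\dots\le u_q}\ \sum_{a=2}^q\nu_{u_a}\big(\mathrm{span}(\sigma_{a-1},\sigma_a)\big)=O(N^{\alpha+\varepsilon}). \tag{12}$$

**Proof:** Take $h=\lceil1/\varepsilon\rceil$. Increase the vectors until each has sum 1. Append one or more uniform vectors so that $N=g^{5h}$ for some $g\ge2$. This increases $N$ by at most a constant factor and cannot decrease the left side of (12).

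Put $\xi_k=\sum_u\nu_u(\{1,\dots,k\})$. View $\nu_u$ as a measure on $(0,N]$ by spreading $\nu_u(k)$ uniformly over $(\xi_{k-1},\xi_k]$. These measures add up to Lebesgue measure. With the unit intervals $(c-1,c]$ as cells, the matrix $\nu$ whose $(u,c)$ entry is the $\nu_u$-measure of cell $c$ is therefore doubly stochastic.

Assign position $k$ to the cell containing $\xi_k$. Draw $\pi$ from Proposition 2. Let $\sigma$ list the positions cell by cell in the order $\pi$, increasingly within each cell.

Consider a route that traverses the cells in the order $\pi$, each from left to right, and moves between successive cells inside the corresponding hop. During the traversals it visits $\xi_{\sigma_1},\dots,\xi_{\sigma_q}$ in turn. The part between the visits to $\xi_{\sigma_{a-1}}$ and $\xi_{\sigma_a}$ covers the intervals of all positions in $\mathrm{span}(\sigma_{a-1},\sigma_a)$. Charge that part to the measure $\nu_{u_a}$. The index charged is nondecreasing along the route, and is constant during each move between cells. The left side of (12) is thus at most

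$$\Phi(\pi,\nu)=\max_{u_1\le\dots\le u_{N+1}}\Big(\sum_{a=2}^N\nu_{u_a}(\text{hop }a)+\sum_{a=1}^N\ \sum_{u_a\le u\le u_{a+1}}\nu_u(\pi_a)\Big).$$

This is a maximum of linear functions of $\nu$, hence convex in $\nu$. If $\nu$ is the permutation matrix of $\theta$, the first sum is at most $\mathrm{stab}(\pi,\theta)$. The second is at most $\mathrm{stab}(\pi,\theta)+1$, because hop $a$ contains $\pi_a$. By Birkhoff's theorem and Proposition 2,

$$\mathbb E\,\Phi(\pi,\nu)\le1+2\max_\theta\mathbb E\,\mathrm{stab}(\pi,\theta)=O(N^{\alpha+\varepsilon}).$$

The left side of (12) can be evaluated by dynamic programming. We resample until it is at most twice this bound. ■

We can now prove the resequencing theorem. It matters later that a single order serves all windows, each at its own scale.

**Theorem 1** *Assume (1) and fix $\varepsilon>0$. Let $\sigma$ be a sequence of a set $S\subseteq J$, and put*
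$$\mu(W)=\max_{i\in W}\Lambda_i(\sigma)+\max_{k\in S}p_k(W).$$
*In expected polynomial time one can find a sequence $\sigma'$ of $S$ such that*
$$M(\sigma',W)=O(m^{\alpha+\varepsilon})\,\mu(W)\qquad\text{for every window }W.$$
*Here $\alpha=3/5$ in general, and $\alpha=1/2$ if the setups are symmetric.*

**Proof:** Number the jobs $1,\dots,q$ along $\sigma$, and read these numbers cyclically. The case $q=1$ is immediate. Otherwise we form several lists of vectors, interpreting $0/0$ as $0$.

The first list has one vector for each machine, in machine order. In the directed case, $\nu_i(k)=t_{i,k-1,k}/\Lambda_i(\sigma)$. In the symmetric case, replace $t$ in the numerator by

$$\bar t_{ijk}=s_{ijk}+\tfrac12(p_{ij}+p_{ik}).$$

These costs are symmetric, satisfy the triangle inequality by (1), and have the same sums around cycles as $t$. Also $t\le2\bar t$. In both cases,

$$t_{ijk}\le2\Lambda_i(\sigma)\,\nu_i(\mathrm{span}(j,k)). \tag{13}$$

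There is one more list for each power of two $2^d\le m$. Go through the dyadic windows $V=\{c2^d+1,\dots,(c+1)2^d\}\subseteq I$ in increasing order. For each, distribute the jobs among $|V|$ bins, giving job $k$ weight $p_k(V)$ and always using a lightest bin. The total weight is at most $|V|\max_{i\in V}\Lambda_i(\sigma)$, so no bin exceeds $\mu(V)$.

Each bin supplies one vector. For every job $k$ in the bin, it places mass $p_k(V)/(2\mu(V))$ on each of the positions $k$ and $k+1$. Every $\mathrm{span}(j,k)$ contains one of these two positions. The vector $\nu$ of the bin containing $k$ therefore satisfies

$$p_k(V)\le2\mu(V)\,\nu(\mathrm{span}(j,k)). \tag{14}$$

Concatenate the lists, obtaining $N\le m(2+\log_2m)$ vectors. Proposition 3 gives an order $\sigma'$ for which the left side of (12) is at most $\Gamma=O(N^{\alpha+\varepsilon/2})$.

Fix $W$ and a choice of machines in (3). The first job contributes at most $\mu(W)$. By (13), the other $t$-terms total at most $2\Gamma\mu(W)$.

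The intervals $(i_a,i_{a+1}]$ are disjoint and increasing. Each is a disjoint union of dyadic windows, at most two of each length. Divide the resulting pairs of a job and a window into $2(1+\lfloor\log_2m\rfloor)$ families, each with a single window length and at most one window per job. Within a family, the vectors in (14) have increasing indices along $\sigma'$. Since $\mu(V)\le\mu(W)$ for $V\subseteq W$, each family contributes at most $2\Gamma\mu(W)$. Thus $M(\sigma',W)=O(\Gamma\log2m)\,\mu(W)$, as required. ■

## 6 Upper Bounds on the Gap

### 6.1 From Flows to Sequences

The next lemma rounds the flow of one stage for all machines at once.

**Lemma 6** *Let $z$ be a circulation on $S\cup\{o\}$ with values in $[0,1]$. Suppose $z(\delta^+(o))\le1$ and $z(\delta^-(U))\ge0.9$ for all nonempty $U\subseteq S$. Put $\ell_i=\sum_et_{ie}z_e$. Let $D_i$ be the largest $t_{ijk}$ over distinct $j,k\in S$, or $0$ if $|S|=1$. In expected polynomial time one can sample a sequence $\sigma$ of $S$ such that, for some $\gamma=O(\log^22mn)$:*

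*(a) $\mathbb E\,L_i(\sigma)\le\gamma\ell_i$ for every $i$;*

*(b) $\sum_iL_i(\sigma)\le\gamma\sum_i\ell_i$ always;*

*(c) $L_i(\sigma)\le\gamma(\ell_i+D_i)$ for every $i$, always.*

**Proof:** If $|S|=1$, then $L_i\le\ell_i/0.9$. Otherwise draw $H$ as in Lemma 2, with $K=\Theta(\log2n)$, and put $t_i(H)=\sum_et_{ie}H_e$. Every arc costs at most $D_i$ on machine $i$. By Lemmas 1 and 2 and Markov's inequality, with probability at least $0.7$ the cut estimates hold together with

$$t_i(H)\le2K\ell_i+D_i\ln(10m)\quad(i\in I),\qquad\sum_it_i(H)\le10K\sum_i\ell_i. \tag{15}$$

Assume this event. Lemma 3 gives a circulation $z'$ with $H\le z'\le1.03H$. At most $1.05K$ units of $z'$ pass through $o$, and at least $0.89K$ enter each nonempty subset of $S$.

Decompose $z'$ into simple cycles, and consider the strong components of the support of $H$ on $S$. A cycle avoiding $o$ stays in one component, and a cycle through $o$ enters each component at most once. Each component is therefore met by more than half of the cycles through $o$, counted by weight. So any two components lie on a common cycle through $o$. It follows that the components are totally ordered by reachability within $S$. Consecutive components are joined by an arc of $H$, and the first is entered from $o$.

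Inside a component, close each piece of a cycle through $o$ by a simple return path. This adds at most $1.05K$ to any arc. The result is a circulation with value between $1$ and $3KH_e$ on every support arc of the component. By Lemma 3 there is an integral one, which gives a closed walk through the whole component.

Start at $o$ and visit the components in order. In each, follow its closed walk, and then a simple path to the arc leading to the next component. This uses each arc $e$ at most $4KH_e$ times. Keeping only first visits and using (1), we get a sequence with $L_i(\sigma)\le4K\,t_i(H)$ for every $i$.

Both (15) and the success of this construction can be checked in polynomial time. Resample until both checks pass. Then (b) and (c) hold. Acceptance has probability at least $0.7$, so the conditional expectation of $t_i(H)$ is at most $K\ell_i/0.7$. This gives (a). ■

### 6.2 Rounding a Fractional Order

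Fix $h=\lceil6/\varepsilon\rceil$, and put $\tau_d=(10\varphi)^{d-h-1}$ for $1\le d\le h+1$. Given $x\ge0$ with $x_{jk}+x_{kj}=1$, we define $h+1$ stagings.

Let $\mathcal S_0=(J)$. For $1\le d\le h$, let $\mathcal S_d$ list, in topological order, the strong components of the digraph with arcs $\{(j,k):x_{jk}\ge\tau_d\}$. If $j$ is in an earlier stage of $\mathcal S_d$ than $k$, then $x_{kj}<\tau_d$ and $x_{jk}>0.9$. Consequently each staging refines the previous one and respects its order. The stages thus form an ordered tree with levels $0,\dots,h$. On level $d$, every job has

$$f_j\le\tau_{d+1}/10\le0.1. \tag{16}$$

**Proposition 4** *Suppose $(x,C)$ satisfies the basic constraints and lies in $Q(\mathcal S_d)$ for these $h+1$ stagings. Then a sequence of makespan $O(m^{3/5+\varepsilon}(\log2n)^{h+2})\,C$ can be found in expected polynomial time.*

**Proof:** Fix a solution of (5.1)–(5.7) on each level. For a node $S$ of the tree, write $z^S$, $\ell_i^S$ and $\Delta_S$ for its data. By (16), Lemma 6 applies to every $z^S$.

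*Step 1: A parent pays for closing a child.* Let $S$ be on level $d\ge1$, with parent $S'$, and let $j,k\in S$ be distinct. Take any $U\subseteq S'$ containing $k$ but not $j$. Since $S$ is a strong component, there are $j'\in S\setminus U$ and $k'\in S\cap U$ with $x_{j'k'}\ge\tau_d$. By (5.3) and (16) on level $d-1$,

$$z^{S'}(S'\setminus U,U)\ge\tau_d-2\tau_d/10\ge\tau_1/2.$$

The max-flow min-cut theorem and (7) now give

$$t_{ijk}\le2\ell_i^{S'}/\tau_1\qquad\text{for distinct }j,k\in S. \tag{17}$$

*Step 2: Choice of stages.* We must avoid charging one parent too often. Let $\omega(S)$ be the sum of $\sum_i\ell_i^{S''}$ over all nodes $S''$ in the subtree rooted at $S$. By (5.4) and (6), $\omega(J)\le3(h+1)mC$. Put $R=\lceil m^{2/h}\rceil$.

Call the root *open*. A child $S$ of an open node $S'$ is *large* if $\omega(S)>\omega(S')/R$. Otherwise it is *open* if its level is less than $h$, and *small* if its level is $h$. The large and small nodes form an ordered partition of $J$. An open node has at most $R$ large children, and a small node satisfies

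$$\sum_i\ell_i^S\le\omega(J)/R^h\le3(h+1)C/m. \tag{18}$$

Apply Lemma 6 independently to every large or small node. Resequence the large ones by Theorem 1, with $\varepsilon/3$ in place of $\varepsilon$. Call the resulting sequences $\sigma^S$, and concatenate them in tree order.

To bound (4), consider any chain $(W_S)$ for these pieces. Give each open node the smallest window containing the windows of the pieces below it. On every level the windows so assigned form a chain, so (6) applies.

*Step 3: Setups between pieces.* The initial setup is at most $C$. Every other setup in (4) goes from a job $j$ to a job $k$ in consecutive children of an open node, and each such pair of children occurs once. On their level, $x_{jk}-f_j-f_k\ge1/2$. The machines charged are nondecreasing along the sequence. By (5.6) and (6), these setups total at most $6hC$.

*Step 4: Large nodes.* Before resequencing, a large node has $\Lambda_i\le L_i+D_i$. By Lemma 6(c), (5.4), (5.5) and (17), its function $\mu$ in Theorem 1 satisfies

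$$\mu(W)=O(\gamma/\tau_1)\big(\Delta_S(W)+\Delta_{S'}(W)\big),$$

where $S'$ is the parent. Each parent is charged at most $R$ times. Applying (6) on each level gives

$$\sum_{S\text{ large}}M(\sigma^S,W_S)=O\big(m^{3/5+\varepsilon/3}\,\gamma R/\tau_1\big)\,C.$$

*Step 5: Small nodes.* By Lemma 6(b) and (18), each small node has

$$\sum_iL_i(\sigma^S)\le\eta:=3\gamma(h+1)C/m.$$

Fewer than $m$ windows of a chain contain more than one machine. Small nodes with such windows therefore contribute at most $m\eta$ in all.

The other small nodes contribute at most $\sum_{S\text{ small}}L_{i(S)}(\sigma^S)$, for some nondecreasing map $S\mapsto i(S)$. For a fixed map, this is a sum of independent variables in $[0,\eta]$. Its mean is at most $3\gamma C$, by Lemma 6(a), (5.4) and (6). There are at most $(n+1)^m$ nondecreasing maps. By Lemma 1, with probability at least $1/2$ all of these sums are at most

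$$6\gamma C+\eta\,(m\ln(n+1)+1)=O(\gamma\log2n)\,C.$$

On this event the three estimates hold for every chain. Since $R=O(m^{\varepsilon/3})$, $\gamma=O(m^{\varepsilon/3}\log^22n)$ and $1/\tau_1=O((\log2n)^h)$, the makespan is as claimed. We repeat the sampling until the bound is met. ■

### 6.3 Approximation Guarantees

**Theorem 2** *Fix $\varepsilon>0$ and put $\rho=m^{3/5+\varepsilon}(\log2n)^{\lceil6/\varepsilon\rceil+2}$. Every SDST flowshop instance satisfying (1) has*
$$\mathrm{LB}\le\mathrm{OPT}\le O(\rho)\,\mathrm{LB}.$$
*A sequence of makespan $O(\rho)\,\mathrm{OPT}$ can be found in expected polynomial time, with $m$ and $n$ both part of the input.*

**Proof:** The inequalities follow from Proposition 1, and from Proposition 4 applied to an optimal point of $\mathcal P$.

For the algorithm, note that (5.2) and (5.3) can be rewritten with one flow for each job and each ordered pair of jobs. Each $Q(\mathcal S)$ is thus the projection of a system of polynomial size. Given $(x,C)$ and $\mathcal S$, linear programming either solves this system or, by Farkas' lemma, returns a violated inequality valid for $Q(\mathcal S)$. Choosing a basic multiplier keeps the encoding length of that inequality polynomial in the instance size.

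Fix $C$ and run the ellipsoid method on $\{x:(x,C)\in\mathcal P\}$. At each query point, check the basic constraints and then the $h+1$ stagings determined by that point. If a check fails, return the violated inequality. If all pass, stop and apply Proposition 4. After polynomially many steps, we have either stopped in this way or proved that $C<\mathrm{LB}$.

Try $C=0,1,2,4,\dots$ in turn. Because the data are integers, the first success has $C\le2\,\mathrm{OPT}$. ■

For symmetric setups a single stage is enough.

**Theorem 3** *If (1) holds and the setup times are symmetric, then Theorem 2 holds with $\rho=m^{1/2+\varepsilon}$.*

**Proof:** It suffices to round a point $(x,C)$ that satisfies the basic constraints and lies in $Q(\mathcal S_0)$. Here all $f_j=0$, so the flow $z$ has $\ell_i\le C$, and $p_k(I)\le C$ for every job. We may assume $n\ge2$.

Every pair of jobs can be named so that $x_{jk}\ge1/2$. Then (5.3) and (7) give $t_{ijk}\le2C$. Hence all the symmetric costs $\bar t_{ijk}$ from Section 5.3 are at most $3C$. Flow conservation also gives $\sum_{j,k\in J}\bar t_{ijk}z_{jk}\le\ell_i\le C$.

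By (5.2) and Lemma 4(a), $z$ dominates a convex combination of arborescences rooted at $o$. By (5.1), each has exactly one arc at $o$, so deleting $o$ leaves spanning trees of $J$. With probability at least $1/2$, Lemma 4(b) yields one tree whose $\bar t$-cost is $O(C\log2m)$ on every machine. Repeat until this happens.

Doubling the tree and shortcutting gives a sequence with all cyclic loads $O(C\log2m)$. Theorem 1, with $\varepsilon/2$ in place of $\varepsilon$, turns it into a sequence with $M(\sigma',I)=O(m^{1/2+\varepsilon})\,C$. The initial setup adds at most $C$. ■

## 7 Lower Bounds on the Gap

We first show that a cheap closed tour makes the relaxation small.

**Lemma 7** *Suppose some sequence of $J$ has all cyclic loads at most $T$, and that $p_k(I)\le T$ and $t_{i0k}\le T$ for all $i,k$. Then the point $x\equiv1/2$, $C=2T$ belongs to $\mathcal P$.*

**Proof:** Fix a staging with $q$ stages. Set $y_{ia}=0$ for $a\le0$, $y_{ia}=T$ for $1\le a<q$, and $y_{ia}=2T$ for $a\ge q$. Then $\Delta_1$ and $\Delta_q$ are at least $T$ on every window.

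If $q\ge2$, all jobs have $f_j\ge1/2$, so (5.6) holds. If $1<a<q$, then $a\pm1\in\mathcal T(a)$. The jobs of such a stage have $f_j\ge1$, and $z^a=0$ meets its constraints.

For $a\in\{1,q\}$, restrict the given cyclic order to $S_a$. Each rotation of it defines a tour through $o$, whose loads are at most $T$ by (1). Let $z^a$ be the average of these tours. This satisfies (5.1), (5.2) and (5.4), and (5.5) holds by hypothesis. If $|S_a|\ge2$, every arc of the restricted cycle has value at least $1/2$, which gives (5.3). ■

The vector $x\equiv1/2$ is the average of a sequence and its reverse. The gaps below therefore persist when all facets of the linear ordering polytope are added to $\mathcal P$.

**Theorem 4** *(a) For every integer $r\ge2$ there is an instance with $n=r^5$ and $m=3r^5$, zero processing times, and 0–1 setup times obeying the triangle inequality, such that*
$$\mathrm{LB}\le2,\qquad\mathrm{OPT}\ge\frac{r^3}{2\sqrt2}-1=\Omega(m^{3/5}).$$

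*(b) For every $n$ there is an instance with $m=2n$ and no setups such that $\mathrm{LB}\le4$ and $\mathrm{OPT}\ge\sqrt{m/2}$.*

**Proof:** (a) Put the jobs $1,\dots,n$ on a directed cycle, and let all initial setups be zero. A machine *located at* job $l$ has setup time 1 from $j$ to $k$ if $l\in\{j+1,\dots,k\}$, read cyclically, and 0 otherwise. These setups obey the triangle inequality. The natural order has cyclic load 1 on every such machine, so $\mathrm{LB}\le2$ by Lemma 7.

Divide the jobs into $r^2$ *districts* of $r^3$ consecutive jobs. The shop has three successive sections of $r^5$ machines each.

1. The first section consists of $r^3$ *sweeps*. Each sweep has one machine located at the first job of every district.
2. The second has machines located at $1,2,\dots,n$, in this order.
3. The third has one machine at every job. It takes the districts in decreasing order, and the jobs of each district in increasing order.

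Consider any sequence. Its makespan is at least the total setup time collected by assigning machines, in nondecreasing order, to any subset of its steps.

Call a step from $j$ to $k$ *short* if $j<k$ and both lie in one district, and *long* otherwise. A long step has setup time 1 on some machine of every sweep. If there are at least $r^3$ long steps, assigning them to successive sweeps shows that the makespan is at least $r^3$.

Otherwise the long steps cut the sequence into at most $r^3$ increasing runs, each inside one district. At least $r^2/2$ districts contain at most $2r$ runs. In each of these districts, select a run with at least $r^2/2$ jobs.

By the Erdős–Szekeres theorem, at least $r/\sqrt2$ of the selected runs occur in increasing, or in decreasing, order of districts. Use the second section in the former case and the third in the latter. Assign the step into each job of these runs to the machine located at that job. The assigned machines increase along the sequence. Each assigned step has setup time 1, except possibly the initial step. The makespan is therefore at least $(r/\sqrt2)(r^2/2)-1$.

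(b) We use the example of Potts, Shmoys and Williamson [18]. Job $j$ has unit operations on machines $n+1-j$ and $n+j$, and zero processing time elsewhere. Lemma 7 applies with $T=2$. Every sequence has a monotone subsequence of at least $\sqrt n$ jobs. In one half of the shop, the unit operations of these jobs must be performed one after another. ■

The same instances show that neither exponent in Theorem 1 can be reduced.
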